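\documentclass[11pt,twoside]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Extreme classification by antisymmetry: a short proof \\ that one example per class beats chance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A classifier sees one draw from each of two unknown distributions $P\neq Q$ and must decide which of them, selected by a fair coin, produced a third draw. Bleakley and Ramdas proved that every countably generated measurable space carries a single deterministic rule that is right with probability greater than $1/2$, whatever $P$ and $Q$ are. We give a short proof of this theorem. The conditional advantage of their order rule is antisymmetric in the two references. We may therefore integrate one reference against $P-Q$ instead of $P$, and this integral is a sum of squares for every value of the other reference. The argument treats all distributions at once, with or without atoms, and also yields the exact accuracy. Its only tool is Fubini's theorem.
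\end{abstract}

\section{Introduction}

Why is one labeled example per class enough to beat a coin flip? Let $P$ and $Q$ be unknown probability measures on a measurable space $(\Omega,\mathcal B)$, and draw independent references $X\sim P$ and $Z\sim Q$. In the \emph{balanced experiment}, an independent fair coin picks one of the two classes, and a target $Y$ is drawn afresh from that class. A \emph{rule} is a $\mathcal B^{\otimes3}$-measurable function $\psi:\Omega^3\to[0,1]$: it answers $P$ with probability $\psi(X,Y,Z)$ and answers $Q$ otherwise. It is \emph{deterministic} if it takes only the values $0$ and $1$. Its accuracy $\Acc(\psi;P,Q)$ is the overall probability of a correct answer.

The principal result of Bleakley and Ramdas \cite{BR} is that, whenever $\mathcal B$ is countably generated,
\begin{equation}\label{eq:claim}
\text{there is a rule $\psi$ such that }\ \Acc(\psi;P,Q)>\tfrac12\ \text{ for all }P\neq Q,
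\end{equation}
and that $\psi$ can be taken deterministic. For randomized rules, \eqref{eq:claim} comes from expanding a square. The deterministic statement is the stronger and harder one, and it is the one we reprove, in the same generality.

The only earlier proof we know is that of \cite[Section~5.1 and Appendix~A.X]{BR}. It introduces an \emph{order rule} on $\R$ and expresses its accuracy through the distribution functions $F$ and $G$ of $P$ and $Q$. It then changes variables to $D=F-G$ and $S=F+G$, integrates both $D^2$ and $SD^2$ by parts in the Lebesgue--Stieltjes sense, and collects the jump terms, after which the advantage is seen to be nonnegative. Strict positivity takes a separate argument, which rules out jumps of $D$ and then examines the connected components of $\{D\neq0\}$. Finally, a compactness argument shows that an encoding of $\Omega$ in the Cantor set loses no information.

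We keep the order rule and the plan of encoding $\Omega$ in $\R$, both of which come from \cite{BR}, and replace the analysis. The new step is to exploit antisymmetry in the two references before computing any integral over them. What remains is the quadratic expression $\int_I D\,d(P-Q)$ over a half-line $I$, which is at least $\frac12(P(I)-Q(I))^2$. This one inequality gives nonnegativity, and a second application of it gives strictness. The change of variables, the integration by parts of the cubic $SD^2$, and the topological study of the equality case are no longer needed. For the encoding, it is enough to read off decimal digits.

For continuous $F$ and $G$, the link between order probabilities and the Cram\'er--von Mises discrepancy $\int(F-G)^2\,d(F+G)$ goes back to Lehmann \cite{Lehmann}. Baringhaus and Henze \cite{BH} gave a version involving three observations, and Klebanov and Volchenkova \cite{KV} derived the resulting inequality from convexity. The latter argument uses $\int F^2\,dF=1/3$, which fails when there are atoms. Atoms must be allowed in \eqref{eq:claim}, and a deterministic rule cannot break the resulting ties at random.

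Section~\ref{sec:line} treats the real line, and Section~\ref{sec:beyond} completes the proof of the main theorem. Section~\ref{sec:exact} and the Appendix are not needed for that proof. They recover the exact accuracy formulas of \cite{BR} for the order rule and for the randomized rules.

\section{The order rule for arbitrary distributions in \texorpdfstring{$\R$}{R}}\label{sec:line}

\subsection{Setting and the conditional advantage}

Throughout, $\nu:=P-Q$. This is a finite signed measure of total mass zero. All our integrands are bounded and measurable, so Fubini's theorem applies to them. On any space, and for any rule $\psi$, the accuracy given $X=x$ and $Z=z$ is
\[
\frac12\int\psi(x,y,z)\,dP(y)+\frac12\int\bigl(1-\psi(x,y,z)\bigr)\,dQ(y).
\]
Hence $J:=2\Acc(\psi;P,Q)-1$ satisfies
\begin{equation}\label{eq:J}
J=\iint h(x,z)\,dP(x)\,dQ(z),
\qquad\text{where}\quad
h(x,z):=\int\psi(x,y,z)\,d\nu(y).
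\end{equation}
We call $h$ the \emph{conditional advantage}. Beating chance means $J>0$.

Now let $\Omega=\R$ and put $D(t):=\nu((-\infty,t])$, so that $\nu((t,\infty))=-D(t)$. The order rule of \cite{BR} cuts the line just after the smaller reference and labels each side by the reference it contains, answering $Q$ if the references coincide:
\[
\psi^{\mathrm{ord}}(x,y,z):=\one_{\{x<z,\ y\le x\}}+\one_{\{z<x,\ y>z\}}.
\]
Its conditional advantage is
\begin{equation}\label{eq:h}
h(x,z)=D(x)\one_{\{x<z\}}-D(z)\one_{\{z<x\}}=-h(z,x).
\end{equation}

\subsection{The order rule beats chance}

We first record that a square is covered by two mirror-image triangles overlapping along the diagonal.

\begin{lem}\label{lem:square}
If $I=(-\infty,a)$ or $I=(-\infty,a]$, then
\[
2\int_I D\,d\nu=\nu(I)^2+\sum_{t\in I}\nu(\{t\})^2\ \ge\ \nu(I)^2 .
\]
\end{lem}

\begin{proof}
Integrate $\one_{\{y\le x\}}+\one_{\{x\le y\}}=1+\one_{\{x=y\}}$ over $I\times I$ against $\nu\otimes\nu$. Each term on the left gives $\int_I D\,d\nu$. The terms on the right give $\nu(I)^2$ and $\int_I\nu(\{x\})\,d\nu(x)$. The last integral is the stated sum, because $\nu(\{x\})$ vanishes outside a countable set.
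\end{proof}

\begin{theo}[{\cite[Theorem~5.4]{BR}}]\label{theo:line}
For all Borel probability measures $P$ and $Q$ on $\R$, we have $\Acc(\psi^{\mathrm{ord}};P,Q)\ge1/2$, and the inequality is strict exactly when $P\neq Q$.
\end{theo}

\begin{proof}
\emph{Step 1: Antisymmetry.} By \eqref{eq:h}, the bilinear form $[\mu,\mu']:=\iint h(x,z)\,d\mu(x)\,d\mu'(z)$ is antisymmetric. Thus $[P,P]=[Q,Q]=0$ and $[P,Q]=-[Q,P]$, so
\begin{equation}\label{eq:swap}
J=[P,Q]=[\nu,Q]=[\nu,P].
\end{equation}

\noindent\emph{Step 2: Nonnegativity.} For every $z$, by \eqref{eq:h} and $\nu((z,\infty))=-D(z)$,
\begin{equation}\label{eq:inner}
\int h(x,z)\,d\nu(x)=\int_{(-\infty,z)}D\,d\nu+D(z)^2\ \ge\ D(z)^2,
\end{equation}
where the inequality comes from Lemma~\ref{lem:square}. Integrating over $z$ and using \eqref{eq:swap}, we get both $J\ge\int D^2\,dQ$ and $J\ge\int D^2\,dP$. In particular, $J\ge0$.

\medskip
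\noindent\emph{Step 3: Strictness.} If $J=0$, then $D=0$ almost everywhere under both $P$ and $Q$. Lemma~\ref{lem:square} then gives
\[
D(t)^2\le2\int_{(-\infty,t]}D\,d\nu=0\qquad\text{for every }t\in\R.
\]
So $P$ and $Q$ have the same distribution function, and $P=Q$. Conversely, if $P=Q$ then $h=0$ and $J=0$.
\end{proof}

\begin{rem}
Cutting a square into triangles is the textbook route to integration by parts \cite[Section~18]{Billingsley}, and the case $I=\R$ of the identity in Lemma~\ref{lem:square} is one of the steps in \cite{BR}. The saving comes from \eqref{eq:swap}, after which this identity suffices for both Step~2 and Step~3.
\end{rem}

\section{Beyond the real line}\label{sec:beyond}

As in \cite{BR}, we pass to general spaces through the characteristic function of a sequence of sets, due to Szpilrajn (Marczewski) \cite{Szpilrajn}. We write it in base ten.

\begin{theo}[Main theorem; {\cite[Corollary~5.5]{BR}}]\label{theo:main}
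Every countably generated measurable space $(\Omega,\mathcal B)$ admits a deterministic rule $\psi$ such that $\Acc(\psi;P,Q)>1/2$ for all probability measures $P\neq Q$ on $\mathcal B$.
\end{theo}

\begin{proof}
Let $B_1,B_2,\ldots$ generate $\mathcal B$, with repetitions allowed, and set
\[
T(u):=\sum_{n\ge1}10^{-n}\one_{B_n}(u),
\qquad
\psi(x,y,z):=\psi^{\mathrm{ord}}\bigl(T(x),T(y),T(z)\bigr).
\]
Both maps are measurable and are chosen without reference to $P$ or $Q$. The $n$th decimal digit of $T$, namely $\lfloor10^nT\rfloor\bmod10$, equals $\one_{B_n}$. So the sigma-algebra $\{T^{-1}(E):E\subseteq\R\text{ Borel}\}$ contains every $B_n$, and hence all of $\mathcal B$. If $P\neq Q$, the two measures therefore differ on some set $T^{-1}(E)$; that is, $P\circ T^{-1}\neq Q\circ T^{-1}$. By Theorem~\ref{theo:line},
\[
\Acc(\psi;P,Q)=\Acc\bigl(\psi^{\mathrm{ord}};P\circ T^{-1},Q\circ T^{-1}\bigr)>\tfrac12.\qedhere
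\]
\end{proof}

\noindent The theorem covers every separable metric space, since a countable base generates the Borel sets.

\section{Exact accuracy formulas}\label{sec:exact}

\subsection{The order rule}\label{subsec:order-exact}

Keeping the terms that were dropped in \eqref{eq:inner} gives the accuracy exactly. Write $D_-(z):=\nu((-\infty,z))$.

\begin{cor}\label{cor:exact}
For all Borel probability measures $P,Q$ on $\R$, and for either choice $R=P$ or $R=Q$,
\[
\Acc(\psi^{\mathrm{ord}};P,Q)=\frac12+\frac14\int\Bigl(2D(z)^2+D_-(z)^2+\sum_{t<z}\nu(\{t\})^2\Bigr)\,dR(z).
\]
\end{cor}

\noindent The formula of \cite[Theorem~A.2]{BR}, atom corrections included, is the average of these two identities. Section~\ref{app:order} of the Appendix has the details.

\subsection{The randomized rules}\label{subsec:random-exact}

Two randomized witnesses for \eqref{eq:claim} are also given in \cite{BR}. The \emph{kernel rule} of a measurable, symmetric, positive semidefinite $k:\Omega^2\to[0,1]$ is
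\[
\psi^k(x,y,z):=\tfrac12+\tfrac12\bigl(k(x,y)-k(z,y)\bigr).
\]
The \emph{random-question rule} picks a set $A_n\in\mathcal B$ with probability $\pi(n)$. If $A_n$ separates the references, it answers with the class of the reference on the same side as the target, and otherwise it tosses a fair coin. In our notation,
\[
\psi^\pi(x,y,z):=\tfrac12+\sum_{n\ge1}\pi(n)\bigl(\one_{A_n}(x)-\one_{A_n}(z)\bigr)\bigl(\one_{A_n}(y)-\tfrac12\bigr).
\]
The idea of orienting a yes--no test by means of reference samples appears earlier in work of Brakerski and Goldreich \cite{BG}. Recall that the squared maximum mean discrepancy \cite{Gretton} is $\operatorname{MMD}_k^2(P,Q)=\iint k\,d\nu\,d\nu$, and that $k$ is called \emph{characteristic} if this is positive whenever $P\neq Q$.

\begin{theo}[{\cite[Theorems~3.1 and~4.1]{BR}}]\label{theo:random}
For all probability measures $P,Q$ on $(\Omega,\mathcal B)$,
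\[
\Acc(\psi^k;P,Q)=\frac12+\frac14\operatorname{MMD}_k^2(P,Q),
\qquad
\Acc(\psi^\pi;P,Q)=\frac12+\frac12\sum_{n\ge1}\pi(n)\nu(A_n)^2 .
\]
When $P\neq Q$, the first accuracy exceeds $1/2$ if $k$ is characteristic, and the second does if the sets $A_n$ form a $\pi$-system generating $\mathcal B$ and every $\pi(n)$ is positive.
\end{theo}

\noindent The proof, in Section~\ref{app:random} of the Appendix, is the computation of \cite{BR} condensed by means of \eqref{eq:J}. We include it only for completeness.

\section{Conclusion}

The advantage of a rule is a cubic expression in $P$ and $Q$. When the conditional advantage is antisymmetric, this cubic is an average of quadratic forms in $P-Q$, one for each value of a reference. For the order rule, each of these forms is a sum of squares, whether or not there are atoms. This accounts for the guarantee of Bleakley and Ramdas, its equality case and their exact formula, and a decimal expansion carries the guarantee to every countably generated space.

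\appendix
\renewcommand\thesubsection{\thesection.\Roman{subsection}}

\section{Appendix}

\subsection{The exact accuracy of the order rule (from Section~\ref{subsec:order-exact})}\label{app:order}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
By \eqref{eq:swap}, the accuracy is $\frac12+\frac12[\nu,R]$. By the equalities in \eqref{eq:inner} and Lemma~\ref{lem:square},
\[
\int h(x,z)\,d\nu(x)=D(z)^2+\frac12D_-(z)^2+\frac12\sum_{t<z}\nu(\{t\})^2 .
\]
Integrating against $R$ gives the result.
\end{proof}

To obtain the form stated in \cite{BR}, average over $R=P$ and $R=Q$, and exchange the nonnegative sum with the integral. Since $(P+Q)((t,\infty))=2-F(t)-G(t)$, the accuracy equals
\[
\frac12+\frac14\int D^2\,d(P+Q)+\frac18\int D_-^2\,d(P+Q)+\frac18\sum_{t\in\R}\bigl(2-F(t)-G(t)\bigr)\nu(\{t\})^2 .
\]
For atomless laws this becomes $\frac12+\frac38\int(F-G)^2\,d(P+Q)$.

\subsection{The exact accuracy of the randomized rules (from Section~\ref{subsec:random-exact})}\label{app:random}

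\begin{proof}[Proof of Theorem~\ref{theo:random}]
Because $\nu(\Omega)=0$, both rules have a conditional advantage of the form $h(x,z)=g(x)-g(z)$, with
\[
g(x)=\frac12\int k(x,y)\,d\nu(y)\quad\text{for }\psi^k,
\qquad
g(x)=\sum_{n\ge1}\pi(n)\nu(A_n)\one_{A_n}(x)\quad\text{for }\psi^\pi .
\]
Here the series converge uniformly and may be integrated term by term. By \eqref{eq:J}, $J=\int g\,d\nu$, which gives both formulas. Let $P\neq Q$. Strictness for $\psi^k$ is the definition of a characteristic kernel. For $\psi^\pi$, some $\nu(A_n)$ is nonzero, since probability measures that agree on a generating $\pi$-system are equal.
\end{proof}

\end{document}
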